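# Universal Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** What randomized smoothing can certify depends on the noise, and each new threat model has started a new search for good noise. Known optimality results rank distributions by the size of their noise, which need not reflect what a classifier can still recover. We show that a single distribution is nearly optimal on every classification task at once. It is hierarchical: each entity of the input (e.g. a pixel or node) first draws a heavy-tailed precision and then receives Gaussian noise of that precision. Take any smoothing scheme that is equivariant under permuting, shifting and reflecting entities, together with any base classifier. We prove that our distribution has a base classifier that certifies *every* input which that pair certifies, with the same label. For entities of fixed dimension, the certified budgets shrink only by polylogarithmic factors. This covers $\ell_p$-attacks with or without a bound on the number of perturbed entities. For attacks of unbounded strength, plain randomized ablation is already universal. Gaussian smoothing is not universal for $\ell_2$: on $N$ entities it can lose a factor $N^{1/4-o(1)}$.

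## 1 Introduction

A robustness certificate proves that no admissible perturbation changes a prediction. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) produces such certificates by classifying noisy copies of the input. The noise has to hide the perturbation while leaving the label recognizable.

How to achieve both depends on the adversary. Scholten et al. (2023) consider adversaries that are limited both in the number of entities they control and in the perturbation strength. They improve on Gaussian smoothing and on ablation by adding noise to a random subset of the entities. Their result suggests that more elaborate schemes could do better still. One could correlate the noise across entities, release random projections, or quantize with a random code. Such schemes can reveal very precise joint statistics of many entities, which independent noise destroys.

This leads to our research question: *Is there one smoothing distribution that certifies essentially everything that any other can, whatever the task?*

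The comparison has to be restricted to schemes that do not know the task, since otherwise a scheme could simply compute the label. We therefore require equivariance under permutations, shifts and reflections of entities, which are symmetries of the threat model. We assume nothing else about the scheme, and nothing about the data. Under this condition the answer is yes.

Our contributions are:

- We define multiscale hierarchical smoothing and prove that it is universal among symmetric schemes, input by input (Theorem 1).
- We prove that arbitrarily correlated symmetric noise reveals little more about any label than independent noisy looks at single entities (Theorem 2).
- We show that ablation is universal for sparse attacks (Corollary 1), whereas Gaussian smoothing and its single-scale hierarchical variant are polynomially suboptimal for $\ell_2$-attacks (Proposition 1).

## 2 Related work

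**Smoothing distributions.** Distributions have been designed for $\ell_2$-attacks (Cohen et al., 2019), sparse attacks (Lee et al., 2019; Levine and Feizi, 2020; Bojchevski et al., 2020), $\ell_1$-attacks (Levine and Feizi, 2021) and combined threat models (Scholten et al., 2023; Delattre et al., 2026). We adopt the threat model and the two-level sampling of Scholten et al., as well as their device of showing the upper-level variable to the classifier.

**Optimality and limits.** Yang et al. (2020) relate optimal additive noise to Wulff crystals. They, Blum et al. (2020) and Kumar et al. (2020) prove dimension-dependent limits for $p>2$. These works measure utility by the size of the noise or by the ability to distinguish pairs of inputs. To our knowledge, no earlier result compares general smoothing schemes on every classification task.

**Comparison of channels.** Our question is an approximate, task-wise version of comparing experiments (Blackwell, 1953). For *independent* noise, Polyanskiy and Wu (2017) show that a suitable erasure channel is at least as informative about every label. Their proof relies on tensorization, which correlated noise does not allow. Universality results of a similar spirit are known for private counting queries (Ghosh et al., 2012) and for streaming algorithms (Li et al., 2014).

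**Techniques.** Heavy-tailed random precisions are the basis of precision sampling (Andoni et al., 2011; see also Indyk and Woodruff, 2005). Removing the edges of a random matching one at a time follows the interpolation method (Bayati et al., 2013). Revealing a random number of coordinates is the pinning technique (Montanari, 2008; Raghavendra and Tan, 2012). These methods typically leave a total error $o(N)$, which is too large to say anything about a single label. Our Lemmas 3 and 4 make the total error an arbitrarily small constant.

## 3 Preliminaries and background

An input $x\in\mathcal X^N$ consists of $N$ entities with $D$ quantized features each. We take $\mathcal X=\mathbb Z_K^D$ and measure each feature by its cyclic distance to $0$. No bound depends on $K$, so ordinary integer data is modelled by taking $K$ large. The threat model is

$$\mathcal B^r_{p,\epsilon}(x)=\{x+v:\ v\text{ has at most }r\text{ nonzero rows},\ \|v\|_p\le\epsilon\}.$$

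The values $r=\infty$ and $\epsilon=\infty$ drop the respective constraint. We write $C$ for absolute constants, $\lesssim$ for inequalities up to such constants, and $|\cdot|$ for the Euclidean norm.

### 3.1 Smoothing schemes and Neyman-Pearson certificates

A *scheme* $\mu$ assigns to each $x$ a distribution $\mu_x$ on some output space. A *base classifier* $f$ is a possibly randomized map from outputs to a finite set of labels. The best black-box bound on the vote at $x'$, given a vote of at least $t$ at $x$, is

$$\mathrm{NP}_{x,x'}(t)=\min\{\mu_{x'}(\varphi):\ 0\le\varphi\le1,\ \mu_x(\varphi)\ge t\}=\max_{\lambda\ge0}\Big[\int\min(\lambda\mu_x,\mu_{x'})-\lambda(1-t)\Big].\tag{1}$$

The second expression is the dual form of the Neyman-Pearson lemma, valid for $t<1$.

**Definition 1.** Let $\gamma,\delta\in(0,\frac12)$. The pair $(\mu,f)$ *$(\gamma,\delta)$-certifies* $x$ with label $y$ against $\mathcal B$ if, for $t=\min\{\mu_x(f=y),1-\delta\}$,

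$$\mathrm{NP}_{x,x'}(t)\ge\tfrac12+\gamma\qquad\text{for all }x'\in\mathcal B(x).$$

This is the usual binary-class certificate with a margin $\gamma$. The cap $1-\delta$ reflects that $n$ Monte-Carlo samples cannot establish votes above $1-\Theta(1/n)$.

### 3.2 Symmetric schemes

Let $\mathbb G$ be the group generated by permutations of the entities, shifts $x_i\mapsto x_i+c$ and reflections $x_i\mapsto-x_i$ of single entities.

**Definition 2.** A scheme is *symmetric* if for every $g\in\mathbb G$ there is a bimeasurable bijection $T_g$ of the output space that maps $\mu_x$ to $\mu_{gx}$ for all $x$.

Examples are Gaussian, Laplace and uniform noise, uniform random flips, ablation, and hierarchical smoothing built on any of these, with or without the indicator. Moreover, *every* scheme becomes symmetric if we apply it to $gx$ for a public, uniformly random $g\in\mathbb G$.

## 4 Multiscale hierarchical smoothing distribution

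Fix $1\le p\le2$, $r\in[1,\infty]$ and $2\le\epsilon<\infty$. With a sufficiently large absolute constant $C_0$, put

$$\Lambda=\frac1\gamma\ln\frac{eND\epsilon}{\delta},\qquad A=C_0\Lambda^{12},\qquad L=\lceil\log_2\epsilon\rceil,$$

$$\sigma_\ell=\frac{2^\ell}{AD},\qquad c_\ell=\frac1r+\Big(\frac{D2^\ell}{\epsilon}\Big)^p.$$

Up to factors of $D$, the quantity $1/c_\ell$ is the number of entities that the adversary can afford to move by $2^\ell$.

The **upper-level distribution** draws independent $n_{i\ell}\sim\mathrm{Poisson}(Ac_\ell)$ and gives entity $i$ the precision

$$\tau_i=\sigma_L^{-2}+\sum_{\ell=0}^{L-1}n_{i\ell}\,\sigma_\ell^{-2}.$$

The **lower-level distribution** adds $\mathcal N(0,\tau_i^{-1}I_D)$ to $x_i$, modulo $K$. The scheme $\Psi$ outputs the noisy entities together with $\tau$. Thus many entities are seen coarsely and a few are seen very accurately. The distribution depends neither on the data nor on the task.

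## 5 Provable universality of multiscale hierarchical smoothing

**Theorem 1 (Universality).** *For every symmetric scheme $\mu$ and every base classifier $f$ there is a base classifier $f'$ for $\Psi$ with the following property. Whenever $(\mu,f)$ $(\gamma,\delta)$-certifies an input against $\mathcal B^r_{p,\epsilon}$, the pair $(\Psi,f')$ $(\frac16,\frac1{20})$-certifies it with the same label against $\mathcal B^{r'}_{p,\epsilon'}$, where*

$$r'=\frac r{\Lambda^C},\qquad\epsilon'=\frac{\epsilon}{D^2\Lambda^C}.$$

The proof (**1**) converts certificates into a smoothness property of the noise, (**2**) replaces smooth correlated noise by independent queries, and (**3**) passes from data distributions to individual inputs.

### 5.1 From certificates to smooth noise

**Lemma 1 (Normal form).** *Every symmetric scheme can simulate, and be simulated by, a scheme with output $(U,\pi,s,W)$, where*

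$$W_j=\xi_j+s_j\,x_{\pi(j)}.$$

*Here $\pi$ is a uniform permutation, $s$ is a uniform sign vector, and $\pi$, $s$ and $(U,\xi)$ are independent with laws that do not depend on $x$.*

We call the index $j$ a *slot*. The noise $\xi\in\mathcal X^N$ may be correlated across slots in any way. Let $\nu_U$ be its law given $U$. For $S\subseteq\mathcal X$ we define the *sensitivity*

$$\kappa(S)=\frac1N\sum_{j=1}^N\mathbb E_U\,\mathbb E_{t\in S}\sum_\xi\Big(\sqrt{\nu_U(\xi)}-\sqrt{\nu_U(\xi+te_j)}\Big)^2\in[0,2],$$

where $t$ is uniform in $S$ and $te_j$ shifts slot $j$ by $t$.

A scheme can certify large radii and still be very sensitive, for instance by sometimes revealing the whole input. The next lemma removes such behaviour.

**Lemma 2 (Regularization).** *Let $S_\ell=-S_\ell\subseteq\mathcal X$ and $J_\ell\ge0$ for $\ell=1,\dots,L$. Let $v_t$ be the continuous-time random walk from $0$ in which each entity adds a uniform element of $S_\ell$ at rate $J_\ell/N$. Suppose that $\Pr[v_t\in\mathcal B(0)]\ge1-\gamma/4$ for all $t\le1$.*

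*If $\mu$ is in normal form and $(\mu,f)$ $(\gamma,\delta)$-certifies some input against $\mathcal B$, then there is a scheme $\mu'$ in normal form with*

$$\kappa(S_\ell)\le\frac{8\ln(2/\delta)}{\gamma J_\ell}\quad\text{for all }\ell,$$

*such that $\mu'_x(f=y)\ge\frac12+\frac\gamma2$ for every $x$ certified with label $y$.*

Proofs are in Appendix A.

### 5.2 From correlated noise to independent queries

Call $v,v'\in\mathcal X$ *$S$-close* if $|S\cap(S+v-v')|\ge|S|/2$. A *ladder* consists of nonempty sets $S_1,\dots,S_L\subseteq\mathcal X$ and jointly distributed noise variables $\zeta_0,\dots,\zeta_L\in\mathcal X$. We require that $\zeta_0=0$ and that, for $\ell\ge1$, any two possible values of $\zeta_\ell$ are $S_\ell$-close.

Let $X$ be a random input. The *coarse view* $Z$ reveals $X_i+\zeta_L$ for every $i$. A *query of depth $\ell<L$* to entity $i$ reveals $i$, $\ell$ and $X_i+\zeta_{L-1},\dots,X_i+\zeta_\ell$. Every entity of $Z$ and every query uses fresh noise.

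We encode the label $Y$ as a standard basis vector and measure an observation $O$ by its Brier risk

$$\mathsf R(O)=\mathbb E\big|Y-\mathbb E[Y\mid O]\big|^2.$$

This equals the error of the classifier that samples a label from the posterior. It is at most twice the error of any classifier.

**Theorem 2 (Comparison).** *Let $(X,Y)$ have any joint distribution, and let $O$ be the output on $X$ of any scheme in normal form. Let $\mathcal Q$ contain independent $\mathrm{Poisson}(\lambda_\ell)$ numbers of queries of each depth $\ell$ to each entity. With $h(t)=t\ln(2e/t)$,*

$$\mathsf R(Z,\mathcal Q)\le\mathsf R(Z,O)+CL\ln(eN)\sum_{\ell=1}^L\frac{h(\kappa(S_\ell))}{\lambda_{\ell-1}}.$$

*Proof sketch* (full proof in Appendix B). Slot by slot, we replace $(\pi(j),s_j,W_j)$ by the bare noise $\xi_j$. At the end, the scheme reveals nothing about $X$.

Thanks to the random sign, the first-order effect of a replacement cancels. What remains is bounded by how much the effect of *one further query* depends on the value of $\xi_j$ (Lemma 3). Thanks to the random permutation, this further query goes to a random entity. Along a sequence of random queries, these quantities sum to $O(h(\kappa))$, however long the sequence is (Lemma 4). So after a random number of queries the replacement costs very little. $\square$

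### 5.3 From data distributions to all inputs

*Proof sketch of Theorem 1* (full proof in Appendix C). Lemma 2 gives a scheme with sensitivity $\lesssim\Lambda^2c_\ell$ at scale $2^\ell$. A majority over $O(\gamma^{-2})$ runs of it classifies all certified inputs reliably. By Theorem 2, queries at rates $Ac_\ell$ do so as well, under every distribution on the certified inputs. These queries can be simulated from $\Psi$. A minimax argument gives one classifier for all certified inputs, and a direct computation gives its certificate. $\square$

**Implications.** On every dataset, $\Psi$ can match the certified accuracy of every symmetric scheme at slightly smaller budgets. Since Definition 1 uses the exact Neyman-Pearson bound, this includes schemes whose tight certificates nobody knows how to compute. Conversely, an impossibility result for $\Psi$ on some task holds for all symmetric schemes on that task.

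## 6 Instantiating universal smoothing

### 6.1 Universality of ablation for sparse attacks

Without a bound on the perturbation strength, one scale suffices and the dependence on $D$ disappears.

**Corollary 1.** *Let $1\le r\le N$ and*

$$\lambda=\frac{C\ln(eN)\ln(er)\ln(2/\delta)}{\gamma^6\,r}.$$

*Consider the ablation scheme that keeps each entity independently with probability $1-e^{-\lambda}$. For every symmetric $\mu$ and every $f$ it has a base classifier with the following property. Each input that $(\mu,f)$ $(\gamma,\delta)$-certifies against $r$ arbitrarily changed entities is $(\frac16,\frac1{20})$-certified, with the same label, against $1/(4\lambda)$ such changes.*

Up to logarithmic factors, a labelling can therefore be certified at radius $r$ by a symmetric scheme if and only if it can be predicted from $N/r$ randomly sampled entities.

### 6.2 Universality for $p>2$

**Corollary 2.** *Let $2<p\le\infty$, $n=\min(r,N)$ and $a=\epsilon(nD)^{-1/p}$. Build $\Psi$ and $\Lambda$ for the threat model $\mathcal B^r_{2,a\sqrt n}$. If $a\ge CD\Lambda$, then Theorem 1 holds for $\mathcal B^r_{p,\epsilon}$ with this $\Psi$ and with $\epsilon'=\epsilon/(D^{5/2}\Lambda^C)$.*

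The condition on $a$ says that the attack spans sufficiently many quantization steps. Both corollaries are proved in Appendix D.

## 7 Comparison with existing distributions

For $\ell_2$-attacks, $\Psi$ cannot be replaced by the standard distributions.

**Proposition 1.** *Let $D=1$, $p=2$, $r=\infty$, let $N$ be large, and let $K$ be large in terms of $N,\gamma,\delta$. Give label $0$ to $x=0$ and label $1$ to all $x\in\{-N,N\}^N$.*

*(a) For a suitable $\epsilon$, the scheme $\Psi$ can $(\frac16,\frac1{20})$-certify all these inputs at radius $N^{3/2}/(\ln N)^C$.*

*(b) If Gaussian smoothing, or the hierarchical Gaussian smoothing of Scholten et al. (2023), $(\gamma,\delta)$-certifies all of them at radius $\epsilon$, then $\epsilon\lesssim N^{5/4}\sqrt{\ln(1/\delta)/\gamma}$. This holds for all smoothing parameters and base classifiers.*

The proof is in Appendix D. Part (b) rests on the classical detection threshold in Gaussian noise (Ingster and Suslina, 2003). Here a few accurate measurements reveal the label at a much smaller cost in robustness than many inaccurate ones.

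## 8 Discussion

Some symmetry assumption is unavoidable. There are two cosets of a binary linear code that are $\Omega(N)$ apart and have identical marginals on every set of $cN$ coordinates. A scheme that releases a noisy distance to one coset certifies radius $\Omega(N)$. By Corollary 1, symmetric schemes certify only a polylogarithmic radius for fixed $\gamma,\delta$.

Our results have limitations. They are information-theoretic: $f'$ exists, but need not be easy to train or evaluate. The logarithmic factors are not optimized, the bounds are vacuous for very small budgets, and we report no experiments. We do not cover multi-class or gray-box certificates, or asymmetric noise such as sparse smoothing with unequal flip probabilities.

**Future work.** It remains open whether the loss in $D$ can be removed for schemes that are also symmetric within entities, and whether the factors $\ln N$ are necessary. Training classifiers with heavy-tailed precisions is a natural empirical question.

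**Broader impact.** Universality helps to decide whether a weak certificate is caused by the noise or by the task. It gives no protection outside the stated threat model.

## 9 Conclusion

Among symmetric smoothing schemes for entities of fixed dimension, a single one is optimal up to polylogarithmic factors, on every task and at every input. Correlating the noise across entities gains at most such factors. Randomizing the noise level of each entity over many scales can gain a polynomial factor.

## References

- Andoni, Krauthgamer, Onak (2011). Streaming algorithms via precision sampling. *FOCS*.
- Bayati, Gamarnik, Tetali (2013). Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.*
- Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Blum, Dick, Manoj, Zhang (2020). Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*.
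- Bojchevski, Gasteiger, Günnemann (2020). Efficient robustness certificates for discrete data. *ICML*.
- Cohen, Rosenfeld, Kolter (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
- Delattre, Wu, Caillon, Lim, Cao (2026). Certified robustness under heterogeneous perturbations via hybrid randomized smoothing. arXiv:2605.12876.
- Garsia (1973). *Martingale Inequalities*. Benjamin.
- Ghosh, Roughgarden, Sundararajan (2012). Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.*
- Indyk, Woodruff (2005). Optimal approximations of the frequency moments of data streams. *STOC*.
- Ingster, Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Kumar, Levine, Goldstein, Feizi (2020). Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*.
- Lecuyer, Atlidakis, Geambasu, Hsu, Jana (2019). Certified robustness to adversarial examples with differential privacy. *IEEE S&P*.
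- Lee, Yuan, Chang, Jaakkola (2019). Tight certificates of adversarial robustness for randomly smoothed classifiers. *NeurIPS*.
- Levine, Feizi (2020). Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*.
- Levine, Feizi (2021). Improved, deterministic smoothing for $\ell_1$ certified robustness. *ICML*.
- Li, Nguyen, Woodruff (2014). Turnstile streaming algorithms might as well be linear sketches. *STOC*.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Polyanskiy, Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*.
- Raghavendra, Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Scholten, Schuchardt, Bojchevski, Günnemann (2023). Hierarchical randomized smoothing. *NeurIPS*.
- Yang, Duan, Hu, Salman, Razenshteyn, Li (2020). Randomized smoothing of all shapes and sizes. *ICML*.

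## A From certificates to smooth noise (Proofs of Section 5.1)

**Proof of Lemma 1.** Draw $g\in\mathbb G$ uniformly, written as $(gx)_j=W_j-s_jx_{\pi(j)}$ with independent uniform $W,s,\pi$. Given an output $o\sim\mu_x$, put $U=T_g(o)$ and $\xi=gx$.

Then $\xi$ is uniform and independent of $(\pi,s)$. Given $(\xi,\pi,s)$, the variable $U$ has law $\mu_\xi$. So $(U,\pi,s,W)$ has the stated form. It was computed from $o$ alone, and it determines $o=T_g^{-1}(U)$. $\square$

Schemes that simulate each other have the same bounds (1), and base classifiers transfer between them.

**Proof of Lemma 2.** Put $\eta=\gamma/(4\ln(2/\delta))\le1$, $q=1+\eta$ and $\theta=1/q$. Define

$$g_t(U,\xi)=\mathbb E_{v_t}\big[\nu_U(\xi-v_t)^\theta\big],\qquad M_t=\mathbb E_U\sum_\xi g_t^q.$$

*Sensitivity.* Let $\mathcal E$ be the Dirichlet form of the walk, averaged over $U$. The elementary Stroock-Varopoulos inequality

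$$(a-b)(a^{q-1}-b^{q-1})\ge\tfrac{4(q-1)}{q^2}\,(a^{q/2}-b^{q/2})^2\qquad(a,b\ge0)$$

gives

$$-\tfrac{d}{dt}M_t=q\,\mathcal E(g_t^{q-1},g_t)\ge2\eta\,\mathcal E(g_t^{q/2},g_t^{q/2}).$$

Since $M_0=1$, some $t\in[0,1]$ satisfies $\mathcal E(g_t^{q/2},g_t^{q/2})\le1/(2\eta)$. Fix this $t$ and let $M=M_t\le1$. Let $\mu'$ be the scheme in which $(U,\xi)$ has density $g_t^q/M$ in place of $\nu_U(\xi)$. Its sensitivities satisfy

$$\sum_\ell J_\ell\,\kappa(S_\ell)=\frac2M\,\mathcal E(g_t^{q/2},g_t^{q/2})\le\frac1{\eta M}.$$

This is the claimed bound once we show $M\ge\frac12$.

*Votes.* The law of $v_t$ is invariant under permutations and reflections of entities. The output densities therefore satisfy $(M\mu'_x)^\theta=\mathbb E\,\mu_{x+v_t}^\theta$.

Let $x$ be certified with label $y$, let $\varphi(o)=\Pr[f(o)=y]$, and let $x'\in\mathcal B(x)$. Take a maximizer $\lambda$ in (1) at the level of Definition 1. The maximum is nonnegative and the integral is at most $1$, so $\lambda\le1/\delta$. Hence

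$$\tfrac12+\gamma\le\int\min(\lambda\mu_x,\mu_{x'})-\lambda\mu_x(1-\varphi)\le\int\varphi\min(\lambda\mu_x,\mu_{x'})\le\delta^{\theta-1}\int\varphi\,\mu_x^{1-\theta}\mu_{x'}^\theta.$$

Average over $x'=x+v_t$ and put $b=(\frac12+\gamma)(1-\frac\gamma4)\ge\frac12+\frac{3\gamma}4$. By Hölder's inequality,

$$b\,\delta^{1-\theta}\le\int\varphi\,\mu_x^{1-\theta}(M\mu'_x)^\theta\le\big(M\mu'_x(\varphi)\big)^\theta.$$

Thus $M\mu'_x(\varphi)\ge b(b\delta)^\eta\ge be^{-\gamma/4}\ge\frac12+\frac\gamma2$. This proves the bound on the vote and also $M\ge\frac12$. $\square$

## B From correlated noise to independent queries (Proofs of Section 5.2)

### B.1 A distance between weights

Let $\Omega$ be finite and let $Y$ map $\Omega$ to standard basis vectors. For a weight $w:\Omega\to[0,\infty)$ and a partition $\mathcal F$, let $y^w_{\mathcal F}(\omega)$ be the $w$-average of $Y$ on the atom containing $\omega$.

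Let $\mathcal F'$ refine $\mathcal F$. For an ordered pair $(\omega,\omega')$ in a common atom $\mathcal A$ of $\mathcal F$, put

$$u^w=\sqrt{\frac{w(\omega)w(\omega')}{w(\mathcal A)}},\qquad\Delta^w=y^w_{\mathcal F'}(\omega)-y^w_{\mathcal F'}(\omega').$$

We set $u^w=0$ if $w(\mathcal A)=0$. When $u^w=0$, the value of $\Delta^w$ is irrelevant. Define

$$\rho(w,\tilde w)=\int_0^\infty\big|\Delta^w\mathbf 1_{z<u^w}-\Delta^{\tilde w}\mathbf 1_{z<u^{\tilde w}}\big|\,dz,\qquad d_{\mathcal F,\mathcal F'}(w,\tilde w)^2=\sum_{\text{pairs}}\rho(w,\tilde w)^2.$$

Both $\rho$ and $d$ satisfy the triangle inequality. Moreover, $d^2$ is additive over the atoms of $\mathcal F$, and it scales linearly when both weights are scaled.

Abbreviate the quantities for $w$ by $u,\Delta$ and those for $\tilde w$ by $\tilde u,\tilde\Delta$. We always have

$$\rho\le u|\Delta-\tilde\Delta|+|u-\tilde u|\,|\tilde\Delta|.\tag{2}$$

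If $u\ge\tilde u$, then $\rho=\tilde u|\Delta-\tilde\Delta|+(u-\tilde u)|\Delta|$, and therefore

$$|u^2\Delta-\tilde u^2\tilde\Delta|\le\tilde u^2|\Delta-\tilde\Delta|+(u^2-\tilde u^2)|\Delta|\le2u\rho.\tag{3}$$

### B.2 Replacing one slot

**Lemma 3.** *Let $(\Theta,B)\in\Omega\times\mathcal X$ be random with $w_b(\omega)=\Pr[\Theta=\omega,B=b]$, and let $s$ be an independent uniform sign. Let $\mathcal F_L,\dots,\mathcal F_0$ be successively finer partitions of $\Omega$. Let $V:\Omega\to\mathcal X$ be constant on the atoms of $\mathcal F_0$, and let its values on each atom of $\mathcal F_\ell$ be pairwise $S_\ell$-close for $\ell\ge1$. Then*

$$\mathsf R(\mathcal F_L,B)-\mathsf R(\mathcal F_L,s,B+sV)\le32L\sum_{\ell=1}^L\chi_\ell,\qquad\chi_\ell=\sum_b\mathbb E_{t\in S_\ell}\,d_{\mathcal F_\ell,\mathcal F_{\ell-1}}(w_b,w_{b+t})^2.$$

*Proof.* Write the two posterior means as $\beta(B)$ and $\psi(s,B+sV)$, suppressing their dependence on the atom of $\mathcal F_L$. Put

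$$G(\omega,b,s)=\psi(s,b+sV(\omega))-\beta(b).$$

The difference of risks equals $2\,\mathbb E\langle Y-\beta,G\rangle-\mathbb E|G|^2$. Since $G$ is determined by $(\mathcal F_0,B,s)$, we may replace $Y$ by $y^{w_B}_{\mathcal F_0}$. Also $\beta=y^{w_B}_{\mathcal F_L}$. The difference is therefore

$$2\sum_\ell T_\ell-\mathbb E|G|^2,\qquad T_\ell=\mathbb E\big\langle y^{w_B}_{\mathcal F_{\ell-1}}-y^{w_B}_{\mathcal F_\ell},G\big\rangle.\tag{4}$$

Fix $\ell$ and use the notation of B.1 for $(\mathcal F_\ell,\mathcal F_{\ell-1})$, with a subscript $b$ for the weight $w_b$. Put $\phi_b=u_b^2\Delta_b$. Writing $y^{w_b}_{\mathcal F_\ell}$ as an average over $\omega'$ gives

$$T_\ell=\sum_{\text{pairs}}\mathbb E_s\sum_b\langle\phi_b,G(\omega,b,s)\rangle.$$

*Cancellation.* Let $k=V(\omega)-V(\omega')$ and $b'=b+sk$. Let $\phi^*$ be $\phi_b$ or $\phi_{b'}$, whichever has the smaller $u$, with ties broken by a fixed order on $\mathcal X$. For a fixed set $\{b,b'\}$, exchanging $\omega$ and $\omega'$ changes the sign of $\phi^*$. The following two involutions preserve that set:

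- $(\omega,\omega',b,s)\mapsto(\omega',\omega,b',s)$, which also preserves $\psi(s,b+sV(\omega))$;
- $(\omega,\omega',b,s)\mapsto(\omega',\omega,b,-s)$, which also preserves $\beta(b)$.

So the sums of $\langle\phi^*,\psi\rangle$ and of $\langle\phi^*,\beta\rangle$ both vanish, and we may replace $\phi_b$ by $\phi_b-\phi^*$ in $T_\ell$.

By (3), $|\phi_b-\phi^*|\le2u_b\,\rho(w_b,w_{b'})$. Summing over $\omega'$ shows $\sum_{\text{pairs}}\mathbb E_s\sum_bu_b^2|G|^2=\mathbb E|G|^2$. Cauchy-Schwarz now gives

$$T_\ell^2\le4\,\mathbb E|G|^2\sum_{\text{pairs}}\mathbb E_s\sum_b\rho(w_b,w_{b+sk})^2.$$

*Averaging the shift.* Apply the triangle inequality through a uniform point of $(b+S_\ell)\cap(b+sk+S_\ell)$. This set has at least $|S_\ell|/2$ elements, so

$$\sum_b\rho(w_b,w_{b+sk})^2\le8\sum_b\mathbb E_{t\in S_\ell}\,\rho(w_b,w_{b+t})^2.\tag{5}$$

Hence $T_\ell^2\le32\chi_\ell\,\mathbb E|G|^2$. The difference in (4) is thus at most $32(\sum_\ell\sqrt{\chi_\ell})^2\le32L\sum_\ell\chi_\ell$. $\square$

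### B.3 Summing along a filtration

**Lemma 4.** *Let $\mathcal G_0,\dots,\mathcal G_n$ be successively finer partitions. For weights $w,w'$ put $H=\sum_\omega(\sqrt w-\sqrt{w'})^2$ and $M=\sum_\omega(w+w')$. Then*

$$\sum_{t<n}d_{\mathcal G_t,\mathcal G_{t+1}}(w,w')^2\lesssim H\ln(eM/H).$$

*Proof.* By scaling we may assume that $\bar w=(w+w')/2$ is a probability measure. All expectations refer to $\bar w$, and $\mathbb E_t$ conditions on $\mathcal G_t$. Put $\phi=w/\bar w\in[0,2]$ and $\vartheta=\mathbb E(\phi-1)^2$. Then $\vartheta\le\min(H,1)$. By the triangle inequality and symmetry, it suffices to show

$$\sum_td_{\mathcal G_t,\mathcal G_{t+1}}(w,\bar w)^2\lesssim\vartheta\ln(e/\vartheta).$$

Define

$$\phi_t=\mathbb E_t\phi,\qquad\vartheta_t=\mathbb E_t(\phi-1)^2,\qquad\bar y_t=\mathbb E_tY,\qquad y_t=\mathbb E_t[\phi Y]/\phi_t,$$

with $y_t=\bar y_t$ if $\phi_t=0$. Further let

$$\alpha_t=\bar y_{t+1}-\bar y_t,\qquad\beta_t=y_t-\bar y_t,\qquad\Gamma_t=\beta_{t+1}-\beta_t.$$

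*Step 1: weighted quadratic variation.* Let $R=\sum_t(|\alpha_t|^2+\mathbb E_t|\alpha_t|^2)$. We use the energy inequality (Garsia, 1973): if an adapted increasing process starting at $0$ satisfies $\mathbb E_k[R_n-R_{k-1}]\le c$ for all $k$, then $\mathbb ER_n^m\le m!\,c^m$ for all $m$.

Since $\bar y_t$ is a martingale in the probability simplex, the partial sums of $R$ satisfy this with $c=6$. So $R$ has exponential tails with absolute constants. For any $z\ge0$ we have $\mathbb E[(\phi-1)^2R]\le z\vartheta+\mathbb E(R-z)_+$. Taking $z=C\ln(e/\vartheta)$ yields

$$\mathbb E[(\phi-1)^2R]\lesssim\vartheta\ln(e/\vartheta).\tag{6}$$

This bounds $\sum_t\mathbb E[(\phi-1)^2|\alpha_t|^2]$. It also bounds $\sum_t\mathbb E[\vartheta_t|\alpha_t|^2]=\sum_t\mathbb E[(\phi-1)^2\,\mathbb E_t|\alpha_t|^2]$.

*Step 2: change of measure.* The process $y_t$ is a martingale under the weight $\phi$. Hence $\mathbb E[\phi\langle\beta_t,\Gamma_t\rangle]=-\mathbb E[\phi\langle\beta_t,\alpha_t\rangle]$. Expanding $|\beta_t+\Gamma_t|^2$ and summing over $t$ gives

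$$\sum_t\mathbb E[\phi|\Gamma_t|^2]\le\mathbb E[\phi|\beta_n|^2]+2\,\mathbb E[\phi T],\qquad T=\sum_t\langle\beta_t,\alpha_t\rangle.$$

We have $|\beta_t|^2\le8\vartheta_t$. For $\phi_t\ge\frac12$ this follows from $\beta_t=\mathbb E_t[(\phi-1)(Y-\bar y_t)]/\phi_t$. Otherwise $\vartheta_t\ge\frac14$, while $|\beta_t|^2\le2$.

The variable $T$ is a martingale transform. So $\mathbb ET=0$ and $\mathbb ET^2\le8\sum_t\mathbb E[\vartheta_t|\alpha_t|^2]$. It follows that $\mathbb E[\phi T]=\mathbb E[(\phi-1)T]\le\sqrt{\vartheta\,\mathbb ET^2}$, and (6) gives

$$\sum_t\mathbb E[\phi|\Gamma_t|^2]\lesssim\vartheta\ln(e/\vartheta).\tag{7}$$

*Step 3: pairs.* The weights $(u^{\bar w})^2$ form the law of a pair $(\omega,\omega')$ that is conditionally i.i.d. given $\mathcal G_t$. Let primes now denote evaluation at $\omega'$. Then $u^w=z\,u^{\bar w}$ with $z=\sqrt{\phi\phi'/\phi_t}$, where $z=0$ if $\phi_t=0$. Moreover $\Delta^{\bar w}=\alpha_t-\alpha_t'$ and $\Delta^w-\Delta^{\bar w}=\Gamma_t-\Gamma_t'$. By (2) and symmetry,

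$$d_{\mathcal G_t,\mathcal G_{t+1}}(w,\bar w)^2\le8\,\mathbb E[z^2|\Gamma_t|^2]+8\,\mathbb E[(z-1)^2|\alpha_t|^2].$$

Since $\mathbb E[z^2\mid\omega]=\phi$, the sum of the first terms is bounded by (7).

For the second terms, the case distinction of Step 2 shows for $\phi_t>0$ that

$$\mathbb E_t\big(\sqrt{\phi/\phi_t}-1\big)^2\le\min(2,\vartheta_t/\phi_t^2)\le8\vartheta_t.$$

Writing $z-1=\sqrt\phi\,(\sqrt{\phi'/\phi_t}-1)+(\sqrt\phi-1)$, we get

$$\mathbb E[(z-1)^2\mid\omega]\le32\vartheta_t+2(\phi-1)^2.$$

This also holds when $\phi_t=0$. The sum of the second terms is therefore bounded by (6). $\square$

### B.4 Proof of Theorem 2

Since $h$ is concave, we may condition on $U$ and assume that it is constant. Let $\kappa_{j\ell}$ be the term of slot $j$ in the definition of $\kappa(S_\ell)$.

Put $\lambda=\sum_\ell\lambda_\ell$. Generate $\mathcal Q$ as the first $n\sim\mathrm{Poisson}(N\lambda)$ members of an i.i.d. sequence of queries with uniform entities $I_1,I_2,\dots$. Each query has depth less than $\ell$ with probability $P_\ell\ge\lambda_{\ell-1}/\lambda$. Let $\mathcal Q_m$ denote the first $m$ queries, and fix $n$ for now.

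*Hybrids.* Define

$$\mathcal H_j=\big(Z,\ \xi_1,\dots,\xi_j,\ (\pi(k),s_k,W_k)_{k>j}\big).$$

Then $\mathcal H_0=(Z,O)$, while $\mathcal H_N$ consists of $Z$ and noise that is independent of everything else. More observations cannot increase the risk, so

$$\mathsf R(Z,\mathcal Q_n)-\mathsf R(Z,O)\le\frac1{n+1}\sum_{j=1}^N\sum_{m=0}^n\big[\mathsf R(\mathcal H_j,\mathcal Q_m)-\mathsf R(\mathcal H_{j-1},\mathcal Q_m)\big].\tag{8}$$

Fix $j$ and let $\mathcal C$ be $\mathcal H_j$ without $\xi_j$. Put $B=\xi_j$. Let $\Theta$ consist of $X$, $Y$, $Z$, all $\xi_k$ with $k\ne j$, all $(\pi(k),s_k)$ with $k>j$, and the entities, depths and complete noise ladders of the first $n+1$ queries. Let $\Omega$ be the support of $\Theta$. Because $\xi$ is independent of the other variables,

$$\sum_b\mathbb E_{t\in S_\ell}\sum_\omega\big(\sqrt{w_b}-\sqrt{w_{b+t}}\big)^2=\kappa_{j\ell}.\tag{9}$$

*One term of (8).* Let $\mathcal F_L$ be generated by $(\mathcal C,\mathcal Q_m,I_{m+1})$ and put $V=X_{I_{m+1}}$. For $\ell<L$, let $\mathcal F_\ell$ also reveal $V+\zeta_{L-1},\dots,V+\zeta_\ell$, using the ladder of query $m+1$. These partitions satisfy the assumptions of Lemma 3; for $\ell=L$ this is because $\mathcal C$ contains $Z$. Call the resulting quantities $\chi_{m\ell}$.

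Given $(\Theta,B)$, the index $\pi(j)$ is uniform on the $j$ entities outside $\{\pi(k):k>j\}$. This set is determined by $\mathcal C$, so adding $\pi(j)$ to $(\mathcal H_j,\mathcal Q_m)$ does not change the risk.

The event that $I_{m+1}$ lies in this set is a union of atoms of $\mathcal F_L$. It has conditional probability $j/N$ given all other components of $(\Theta,B)$. Conditioned on this event, $I_{m+1}$ therefore has exactly the role of $\pi(j)$. The conditioning discards some atoms and multiplies the remaining weights by $N/j$. Lemma 3 for the conditioned law gives

$$\mathsf R(\mathcal H_j,\mathcal Q_m)-\mathsf R(\mathcal H_{j-1},\mathcal Q_m)\le\frac{32LN}j\sum_\ell\chi_{m\ell}.$$

*Sum over $m$.* Consider the filtration that starts with $\mathcal C$ and reveals the queries in order. For each query it reveals first the entity and depth, and then the observations one at a time.

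The depth of query $m+1$ is independent of everything else. If it is less than $\ell$, the filtration makes the step from $\mathcal F_\ell$ to $\mathcal F_{\ell-1}$. The corresponding term in Lemma 4 is thus $P_\ell\,d_{\mathcal F_\ell,\mathcal F_{\ell-1}}^2$.

Apply Lemma 4 to each pair $(w_b,w_{b+t})$, sum over $b$ and average over $t\in S_\ell$. The function $H\ln(eM/H)$ is concave and $1$-homogeneous, and the masses $M$ sum to $2$. By (9),

$$P_\ell\sum_{m=0}^n\chi_{m\ell}\lesssim h(\kappa_{j\ell}).$$

*Sum over $j$.* Put $b_j=\sum_\ell h(\kappa_{j\ell})/P_\ell$. Since $\pi$ is uniform, we may number the slots so that $b_j$ is nondecreasing. Chebyshev's sum inequality and concavity give

$$\sum_j\frac Nj\,b_j\le\ln(eN)\sum_jb_j\le N\ln(eN)\sum_\ell\frac{h(\kappa(S_\ell))}{P_\ell}.$$

Insert these bounds into (8) and average over $n$. The theorem follows from $\mathbb E\frac1{n+1}\le\frac1{N\lambda}$ and $\lambda P_\ell\ge\lambda_{\ell-1}$. $\square$

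## C Universality (Proof of Theorem 1)

By Lemma 1 we may assume that $\mu$ is in normal form. We may also assume that the finite set $\mathcal I$ of certified inputs is nonempty.

**Step 1: regularization.** Let $S_\ell=\{t\in\mathcal X:\|t\|_\infty\le2^\ell\}$ and

$$J_\ell=\frac\gamma{8L}\min\Big\{r,\Big(\frac\epsilon{D2^\ell}\Big)^p\Big\}.$$

For $t\le1$, the expected number of nonzero rows of $v_t$ is at most $\gamma r/8$.

Lift the jumps to symmetric integer vectors. For independent symmetric real variables and $p\le2$ we have $\mathbb E|\sum_ia_i|^p\le\mathbb E(\sum_ia_i^2)^{p/2}\le\sum_i\mathbb E|a_i|^p$. Hence

$$\mathbb E\|v_t\|_p^p\le\sum_\ell J_\ell\,D\,2^{\ell p}\le\gamma\epsilon^p/8.$$

By Markov's inequality, Lemma 2 applies. It gives a scheme $\mu'$ with $\kappa(S_\ell)\lesssim\Lambda^2c_\ell$. From here on we use only its votes and the weaker bound

$$\kappa(S_\ell)\lesssim\Lambda^4c_\ell.\tag{10}$$

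Since $c_\ell\ge\epsilon^{-2}$, this implies $h(\kappa(S_\ell))\lesssim\Lambda^5c_\ell$.

**Step 2: a Gaussian ladder.** Let $G_\ell$ be the value of a standard $D$-dimensional Brownian motion at time $\sigma_\ell^2$. Obtain $\zeta_\ell$ from $G_\ell$ by rounding each coordinate of absolute value below $2^\ell/(8D)$ to the nearest integer. All other coordinates are *clipped*, that is, set to $0$.

Then $\|\zeta_\ell\|_\infty\le2^\ell/(4D)$, and in particular $\zeta_0=0$. Translating $S_\ell$ by a difference of two such values retains a fraction of at least $(1-\frac1{4D})^D\ge\frac12$ of it. So this is a ladder.

**Step 3: comparison.** Let $X$ have any distribution on $\mathcal I$, and let $Y$ be its certified label. Take $m=\lceil11/\gamma^2\rceil$ independent runs of $\mu'$. By Hoeffding's inequality the majority vote of $f$ errs with probability at most $e^{-5.5}$. The runs therefore have risk at most $0.01$.

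Add a coarse view $Z$. Then replace the runs one at a time by independent batches of queries with rates $\lambda_\ell=Ac_\ell/m$. For each replacement, apply Theorem 2 to the law of $(X,Y)$ given the other runs and batches. Since $c_{\ell-1}\ge c_\ell/4$, the risk increases in total by

$$\lesssim m^2L^2\ln(eN)\,\Lambda^5/A\lesssim\Lambda^{12}/A.$$

This is at most $0.01$ for large $C_0$. So $Z$ together with queries at rates $Ac_\ell$ has risk at most $0.02$.

**Step 4: simulation from $\Psi$.** Given $\tau$, sample the counts $n_{i\ell}$ from their conditional law. A Gaussian observation of precision $\tau_i$ can be split into independent Gaussian observations whose precisions sum to $\tau_i$. This is done by adding residuals whose law does not depend on $x_i$.

For each entity we obtain one observation with standard deviation $\sigma_L$, and $n_{i\ell}$ observations with standard deviation $\sigma_\ell$. Adding further Gaussian noise and rounding produces $Z$ and the queries exactly, unless some coordinate is clipped.

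Each coordinate is clipped with probability at most $2e^{-A^2/128}$. The expected number of coordinates is at most $ND(L+1)(1+LA(1+D^2))$. So for large $C_0$ clipping occurs with probability at most $0.01$. Thus, for every distribution on $\mathcal I$, some base classifier for $\Psi$ has error at most $0.03$.

**Step 5: minimax.** The vectors of error probabilities of randomized classifiers form a convex subset of $\mathbb R^{\mathcal I}$. Suppose it did not meet $(-\infty,0.05)^{\mathcal I}$. A separating hyperplane would then give a distribution on $\mathcal I$ under which every classifier has error at least $0.05$, contradicting Step 4. So some $f'$ is correct with probability at least $0.95$ at every $x\in\mathcal I$.

**Step 6: the certificate.** Reduction modulo $K$ can only increase the Bhattacharyya coefficient $\mathrm{BC}=\int\sqrt{\Psi_x\Psi_{x+v}}$. Hence $\mathrm{BC}\ge\prod_i\mathbb Ee^{-\tau_i|v_i|^2/8}$, that is,

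$$-\ln\mathrm{BC}\le\frac{\|v\|_2^2}{8\sigma_L^2}+\sum_{\ell<L}Ac_\ell\sum_i\Big(1-e^{-|v_i|^2/(8\sigma_\ell^2)}\Big).$$

For $v\in\mathcal B^{r'}_{p,\epsilon'}(0)$ the inner sum is at most $\min\{r',(\epsilon'/\sigma_\ell)^p\}$, because $p\le2$. Therefore

$$-\ln\mathrm{BC}\le\Big(\frac{AD\epsilon'}\epsilon\Big)^2+LA\Big[\frac{r'}r+\Big(\frac{AD^2\epsilon'}\epsilon\Big)^p\Big],$$

where the term $r'/r$ is absent if $r=\infty$.

Take $r'=r/(100AL)$ and $\epsilon'=\epsilon/(100A^2LD^2)$. The total variation distance is then at most $\sqrt{-2\ln\mathrm{BC}}\le0.21$. It follows that $\mathrm{NP}_{x,x+v}(0.95)\ge0.74>\frac12+\frac16$. $\square$

## D Instantiations and separation (Proofs of Sections 6 and 7)

**Proof of Corollary 1.** Use the ladder with $L=1$, $S_1=\mathcal X$ and uniform $\zeta_1$. The coarse view is then uninformative, and a query reveals an entity exactly.

Lemma 2 applies with $J_1=\gamma r/4$ and gives

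$$h(\kappa(S_1))\lesssim\frac{\ln(2/\delta)\ln(er)}{\gamma^2r}.$$

As in Step 3, queries at total rate $\lambda$ have risk at most $0.01+Cm^2\ln(eN)\,h(\kappa(S_1))/\lambda\le0.02$. They are equivalent to the stated ablation scheme. Step 5 gives a vote of at least $0.95$ at every certified input. Changing $k$ entities moves the ablation distribution by at most $k\lambda$ in total variation, which proves the claim. $\square$

**Proof of Corollary 2.** It suffices to redo Step 1, that is, to establish (10) with $c_\ell=1/r+D^24^\ell/(na^2)$.

For a large constant $C_1$, let $\ell_0$ be maximal with $2^{\ell_0}\le a/(C_1\Lambda)$. By assumption, $2^{\ell_0}\ge2D$. Put $J_\ell=0$ for $\ell>\ell_0$, and otherwise

$$J_\ell=\min\Big\{\frac{\gamma r}{8L},\frac{na^2}{C_1\Lambda^24^\ell}\Big\}.$$

Each entry of $v_t$ is a centered compound Poisson variable with jumps at most $a/(C_1\Lambda)$ and variance $\lesssim a^2/(C_1\Lambda)$. By Bernstein's inequality and a union bound, $\|v_t\|_\infty\le a$ with probability at least $1-\gamma/8$. With probability at least $1-\gamma/8$, at most $n$ rows are nonzero. Together these events imply $v_t\in\mathcal B^r_{p,\epsilon}(0)$.

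Lemma 2 now gives (10) for $\ell\le\ell_0$. Since $1/r\le1/n$, it also gives $\kappa(S_{\ell_0})\lesssim\Lambda^44^{\ell_0}/(na^2)$.

The function $k\mapsto\sqrt{\kappa(\{k\})}$ is even and subadditive. The argument for (5) shows $\kappa(\{k\})\le8\kappa(S_{\ell_0})$ whenever $\|k\|_\infty\le2^{\ell_0}/(2D)$. For $\ell>\ell_0$, every element of $S_\ell$ is a sum of $O(D2^{\ell-\ell_0})$ such $k$. This proves (10) for the remaining levels.

Steps 2 to 6 yield a certificate with $r/\Lambda^C$ rows and $\ell_2$-radius $a\sqrt n/(D^2\Lambda^C)$. To finish, use $\|v\|_2\le(nD)^{1/2-1/p}\|v\|_p$ for $v$ with at most $n$ nonzero rows. $\square$

**Proof of Proposition 1.** (a) Consider the symmetric scheme that keeps each entity with probability $5/N$ and adds $\mathcal N(0,(N/20)^2)$ to the kept ones. Predict $0$ if the first kept value is within $N/2$ of zero, and $1$ otherwise. This errs with probability below $0.01$ on every input of the task.

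The scheme satisfies $\mathrm{BC}\ge1-250\|v\|_2^2/N^3$. For $\|v\|_2\le N^{3/2}/100$ the total variation distance is thus below $0.23$. So all inputs are $(\frac16,\frac1{20})$-certified at this radius, and Theorem 1 applies.

(b) The hierarchical scheme selects each entity with some probability, adds $\mathcal N(0,\sigma^2)$ to the selected ones, and outputs the result with the selection. Gaussian smoothing is the case in which all entities are selected. We may assume $\epsilon\ge\sqrt N$.

If $x$ and $x'$ differ in every entity, then an output with an unselected entity is possible under at most one of them. A test in (1) can therefore accept all such outputs of $x$ at no cost. Take $x'=x+\mathbf 1$, and on fully selected outputs let the test accept when $f$ is correct. It follows that $f$ is correct with probability at least $\frac12+\gamma$ under $\mathcal N(x+\mathbf 1,\sigma^2I)$, for every $x$ in the task.

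Hence $\mathcal N(0,\sigma^2I)$ has total variation distance at least $2\gamma$ from the uniform mixture of $\mathcal N(x,\sigma^2I)$ over $x\in\{-N,N\}^N$. The $\chi^2$-divergence of the mixture is

$$\cosh(N^2/\sigma^2)^N-1\le e^{N^5/(2\sigma^4)}-1,$$

so $\sigma\lesssim N^{5/4}/\sqrt\gamma$.

Finally, let $z=\sqrt{2\ln(1/\delta)}$ and $k=\lceil\sigma(z+1)/\sqrt N\rceil$. The half-space $\{w:\langle w,\mathbf 1\rangle\le\sigma z\sqrt N\}$ has Gaussian probability at least $1-\delta/2$ around $0$ and at most $0.16$ around $k\mathbf 1$. For large $K$, wrapping changes these values negligibly. The certificate at $0$ therefore fails for $x'=k\mathbf 1$. Thus

$$\epsilon<k\sqrt N\lesssim N^{5/4}\sqrt{\ln(1/\delta)/\gamma}.\qquad\square$$
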